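# Optimal Graph Sparsification under Locally Bounded Faults

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fault-tolerant (*FT*) sparsifier lets graph learning continue without recomputation while up to $f$ vertices or edges are unavailable. We ask how large a sparsifier must be when the total number of faults is unlimited, and the only restriction is that each surviving vertex loses at most $f$ edges. For weighted $n$-vertex graphs and accuracy $1\pm\epsilon$, the answer is

$$\Theta\Big(\min\Big\{n^2,\ \frac{n}{\epsilon^2}+\frac{fn}{\epsilon}\log\Big(2+\frac{\epsilon n}{f}\Big)\Big\}\Big)$$

edges, for both spectral and cut sparsifiers. The construction runs in deterministic polynomial time and handles vertex and edge faults together. It also lets every vertex have its own fault budget, with $f$ the average. As a special case, it computes optimal-size connectivity certificates against bounded-degree faults in polynomial time. We also prove that such certificates need $\Omega(fn\log(n/f))$ edges under vertex faults alone, for $f\ge3$, which answers a question of Parter and Tzalik.

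## 1. Introduction

Many estimators on a graph $G$ depend on it only through its Laplacian $L_G$. For example, given noisy observations $y$ on the vertices, *Laplacian-regularized estimation* solves

$$\min_{\beta}\ \|y-\beta\|^2+\lambda\beta^TL_G\beta. \tag{1}$$

Replacing $G$ by a spectral sparsifier $H$ makes this cheaper and changes the solution only slightly (Sadhanala et al., 2016).

For graphs whose vertices and edges disappear and return over time, Zhu et al. (2019) introduced *FT* sparsifiers. They require $H-F$ to be a sparsifier of $G-F$ whenever $|F|\le f$, so an update to $G$ can simply be copied to $H$. The guarantee covers only $f$ faults in the whole graph, although the size grows with $fn$. In their experiments, however, a sparsifier built with $f=1$ stayed accurate through batches of up to 200 random edge updates.

Such a batch is large, but it affects each vertex only a little. This suggests counting faults per vertex. Can one sparsifier survive *every* fault set that is small at each vertex, even one chosen by an adversary who sees the sparsifier? How many edges does it need?

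**Our Contribution.** We call these objects *locally fault-tolerant* (*LFT*) sparsifiers, and determine their optimal size.

- Every weighted graph has an *LFT* spectral sparsifier with $O(n/\epsilon^2+(fn/\epsilon)\log(2+\epsilon n/f))$ edges, computable in deterministic polynomial time (Theorem 1). In particular, when $\epsilon\le1/\log n$, a sparsifier of the optimal fault-free size $O(n/\epsilon^2)$ can survive the loss of any matching.
- The bound is tight for all $n$, $f$ and $\epsilon$ until it reaches $n^2$, even for cut sparsifiers under edge faults (Theorem 4).
- For constant $\epsilon$ and $f\ge3$, it is also tight under vertex faults alone, even if only connectivity must be preserved (Theorem 5).

The main tool is Lemma 1. It finds, in any graph of average degree $d$, a re-weighted expander whose spectral gap loses only one factor of $\log(n/d)$.

## 2. Background

**Graph Sparsification.** Every graph has a spectral sparsifier with $O(n/\epsilon^2)$ edges (Batson et al., 2012). Some graphs need $\Omega(\min\{n^2,n/\epsilon^2\})$ edges even to preserve cuts (Andoni et al., 2016). Like Koutis & Xu (2016) and Zhu et al. (2019), we remove a constant fraction of the edges in each round. Choosing these edges by matrix discrepancy is also a known method (Marcus et al., 2015; Reis & Rothvoss, 2020).

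**Fault-Tolerant Sparsifiers.** For $f$ faults in total and any $\rho>1$, Zhu et al. (2019) state the size bound $O(fn\log\rho+n\log^2n\log^3\rho/\epsilon^2+m/\rho)$. Their concentration argument treats one fixed fault set. The remark in Section 4 shows that this bound cannot hold for all fault sets at once. Prabhu et al. (2026) obtain an overhead proportional to $f/\epsilon$ in a different model, where $f$ entries of a coreset are corrupted and the data remain unchanged.

**Bounded-Degree Faults.** Bodwin et al. (2024) introduced per-vertex fault bounds for spanners and connectivity certificates. They used the fact that expanders of large minimum degree resist such faults, and we build on this idea.

The closest earlier work is by Parter & Tzalik (2024), whose fault model we use. They proved that $O(fn\log(n/f))$ edges preserve connectivity under mixed faults, and that this is tight for edge faults. They left open an efficient construction. They also asked for a matching lower bound under vertex faults, where only $\Omega(fn)$ was known. We know of no earlier $(1\pm\epsilon)$-sparsifier in this model.

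**Finding Expanders.** Maximizing density with a penalty on size is a classical way to find an expanding subgraph (Komlós & Szemerédi, 1996). Arguments of this kind give conductance about $1/\log n$, from which Cheeger's inequality gives a spectral gap of only $1/\log^2n$. We optimize over vertex masses with an entropy penalty, and obtain the spectral gap directly. Our local move resembles the linear tilts of localization schemes (Chen & Eldan, 2022). Entropy was also used to improve $\log^2n$ to $\log n$ for the localization of electrical flows (Gurel-Gurevich et al., 2026).

**Notation and Definition.** A graph $G(V,E,W)$ is simple and undirected, with $n$ vertices, $m$ edges and positive weights. Running times refer to rational inputs. For edge weights $a\ge0$, the Laplacian $L_a$ is given by $x^TL_ax=\sum_{e=(u,v)}a_e(x_u-x_v)^2$, and $a(u)=\sum_{e\ni u}a_e$. We write $A\preceq B$ if $B-A$ is positive semi-definite.

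Each vertex $u$ has an integer *budget* $f_u\in[1,n]$, and $f=\frac1n\sum_uf_u$. A fault set $F\subseteq V\cup E$ *destroys* the edges in $F$ and the edges incident to a vertex in $F$. It is *admissible* if every vertex $u\notin F$ is incident to at most $f_u$ destroyed edges. An admissible set remains admissible when restricted to a subgraph of $G$.

## 3. LFT Spectral Sparsifiers

We give the construction in Section 3.1 and discuss its use in Section 3.2.

**Definition 1.** *For $\epsilon\in(0,1)$, a re-weighted subgraph $H$ of $G$ is an **LFT $(1\pm\epsilon)$-spectral sparsifier** if every admissible $F$ satisfies*
$$(1-\epsilon)L_{G-F}\preceq L_{H-F}\preceq(1+\epsilon)L_{G-F}.$$

When all budgets equal $f$, every set of at most $f$ faults is admissible. Such an $H$ is therefore also *FT* in the sense of Zhu et al. (2019), for both vertices and edges.

### 3.1. Proposed Algorithms

**Theorem 1.** *For every graph $G$, all budgets with average $f$, and every $\epsilon\in(0,1)$, there is an LFT $(1\pm\epsilon)$-spectral sparsifier with*
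$$O\Big(\frac n{\epsilon^2}+\frac{fn}{\epsilon}\log\Big(2+\frac{\epsilon n}{f}\Big)\Big)$$
*edges. It can be constructed in deterministic polynomial time.*

In each round we write $G$ as a sum of overlapping expanders, called pieces, plus a remainder supported on fewer than half of the edges. In each piece, a signal on the surviving vertices can be extended to the failed vertices so that the destroyed edges carry little energy. Different pieces need different extensions. We therefore choose which edges to delete by solving one discrepancy problem in which every piece has its own signal. This problem does not depend on $F$, so no union bound over fault sets is needed.

Given an edge set $J\subseteq E$ and vertex masses $p\in\mathbb R^V_{\ge0}$, define

$$a_e=\frac{p_up_v}{p_u+p_v}\quad\text{for }e=(u,v)\in J\text{ with }p_u,p_v>0,$$

and $a_e=0$ for all other edges. Then $a_e\le\min\{p_u,p_v\}$. By the Cauchy–Schwarz inequality, every $x\in\mathbb R^V$ satisfies

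$$a_e(x_u-x_v)^2\le p_ux_u^2+p_vx_v^2. \tag{2}$$

**Definition 2.** *The weights $a$ obtained from $J$ and $p\neq0$ form a **$(d,\delta)$-piece** if*

- *(P1) $a(u)\ge dp_u/8$ for every vertex $u$, and*
- *(P2) $\sum_uf_up_ux_u^2\le\delta\,x^TL_ax$ for every $x$ with $\sum_up_ux_u=0$.*

A positive multiple of a piece is again a piece, since we can scale $p$. Algorithm 1 finds a piece by local search. With $M=16n/d$, its potential is

$$\Phi(p)=\sum_ea_e-\sum_{u:\,p_u>0}\Big(1+\frac{dp_u}{8}+\frac{2f_u}{\delta}\,p_u\ln\frac M{p_u}\Big). \tag{3}$$

Algorithm 2 performs one round of sparsification, and Algorithm 3 repeats it.

> **Algorithm 1** *Piece*$(J,d,\delta)$
>
> Start with $p_u=1$ for all $u$. Repeatedly apply the first rule that is available.
> 1. *Drop.* If some $u$ has $p_u>0$ and $a(u)<1+dp_u/8$, set $p_u\leftarrow0$.
> 2. *Tilt.* If some $x$ violates (P2), set $x$ to zero outside the support of $p$ and scale it to $\|x\|_\infty=1/2$. Let $p^\pm_u=p_u(1\pm x_u)$. Replace $p$ by whichever of $p^+,p^-$ has the larger potential.
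> 3. Return $a$.

> **Algorithm 2** *Light-LFTSS*$(G)$
>
> 1. Set $d\leftarrow m/(2n)$, $\delta\leftarrow(16f/d)\lceil\log_2(16n/d)\rceil$ and $W'\leftarrow W$.
> 2. While the support $J$ of $W'$ has at least $dn$ edges, subtract from $W'$ the largest multiple of *Piece*$(J,d,\delta)$ that keeps $W'\ge0$.
> 3. Let $R=\{e\in E:W'(e)=0\}$. Find signs $\sigma\in\{\pm1\}^R$ that satisfy (8) below, with at least half of them equal to $-1$.
> 4. Return $G$ with the weight of each $e\in R$ multiplied by $1+\sigma_e$, omitting edges of weight zero.

> **Algorithm 3** *LFTSS*$(G,\epsilon)$
>
> 1. Set $d^*\leftarrow C\big(\epsilon^{-2}+(f/\epsilon)\lceil\log_2(2+\epsilon n/f)\rceil\big)$, where $C=10^8$, and set $H\leftarrow G$.
> 2. While $H$ has at least $2d^*n$ edges, set $H\leftarrow$ *Light-LFTSS*$(H)$.
> 3. Return $H$.

We begin with the key lemma.

**Lemma 1.** *Let $\delta\in(0,1]$ and $d>0$. If $|J|\ge dn$ and $d\ge(16f/\delta)\ln(16n/d)$, then Algorithm 1 returns a $(d,\delta)$-piece supported on $J$. It can be implemented in deterministic polynomial time.*

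*Proof.* Since $G$ is simple, $d\le n/2$. Hence $M\ge32$ and $d\ge16$. Initially every edge of $J$ has weight $1/2$, so

$$\Phi\ge\frac{dn}2-n\Big(1+\frac d8+\frac{2f}\delta\ln M\Big)\ge n\Big(\frac d4-1\Big)>0.$$

We show that every step increases $\Phi$ and preserves the invariants $\sum_up_u\le n$ and $\max_up_u\le M$.

**Drops.** Dropping $u$ decreases the first sum in (3) by $a(u)$. Since $p_u\le M$, it decreases the second sum by at least $1+dp_u/8>a(u)$. Both invariants are preserved.

**Tilts.** When no drop is available, every $u$ in the support of $p$ satisfies

$$1\le a(u)\le np_u\qquad\text{and}\qquad\frac{dp_u}8\le a(u)\le\sum_vp_v\le n.$$

Thus $1/n\le p_u\le M/2$, and $p^\pm_u\in[1/(2n),M]$. The total mass is unchanged because $\sum_up_ux_u=0$.

Consider an edge $e=(u,v)$ with $a_e>0$, and let $\theta=p_u/(p_u+p_v)$. Multiplying $p_u$ and $p_v$ by factors $\alpha,\gamma\ge1/2$ multiplies $a_e$ by

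$$
\begin{aligned}
\frac{\alpha\gamma}{\theta\alpha+(1-\theta)\gamma}
&=(1-\theta)\alpha+\theta\gamma-\frac{\theta(1-\theta)(\alpha-\gamma)^2}{\theta\alpha+(1-\theta)\gamma}\\
&\ge(1-\theta)\alpha+\theta\gamma-\frac{(\alpha-\gamma)^2}{2}.
\end{aligned}
$$

The average weight of $e$ under $p^+$ and $p^-$ is therefore at least $a_e-a_e(x_u-x_v)^2/2$.

Next, $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$ for $|z|<1$. So the average of the two values $p_u^\pm\ln(M/p_u^\pm)$ is at most $p_u\ln(M/p_u)-p_ux_u^2/2$. The other terms of (3) are unchanged on average. Since $x$ violates (P2),

$$
\begin{aligned}
\frac{\Phi(p^+)+\Phi(p^-)}2-\Phi(p)
&\ge\frac1\delta\sum_uf_up_ux_u^2-\frac12x^TL_ax\\
&\ge\frac1{2\delta}\sum_uf_up_ux_u^2\ \ge\ \frac1{8n}.
\end{aligned}\tag{4}
$$

**Termination.** We always have $\Phi\le\sum_ea_e\le n^2$. Hence there are $O(n^3)$ tilts and at most $n$ drops. At the end $\Phi(p)>0=\Phi(0)$, so $p\ne0$. Neither move is available, so (P1) and (P2) hold.

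**Implementation.** Condition (P2) says that a rational quadratic form is positive semi-definite on a hyperplane. Symmetric Gaussian elimination tests this and returns a rational violating vector if one exists.

For a fixed support and masses in $[1/(4n),M]$, the partial derivatives of $\Phi$ are $O(n^2\log n)$, because $f_u/\delta\le n^2$. We compare $\Phi(p^+)$ and $\Phi(p^-)$ to precision $c/n$, and round the new masses down to multiples of $c/n^5$. For a small enough constant $c$, this preserves the invariants and half of the gain in (4). All numbers then have polynomial length. □

The next lemma gives the two properties of pieces that we need.

**Lemma 2.** *Let $a$ be a $(d,\delta)$-piece with $\delta\le1$.*

*(i) For every edge $e=(u,v)$ and every $x\in\mathbb R^V$,*
$$a_e(x_u-x_v)^2\le\frac{64}{d}\,x^TL_ax.$$

*(ii) Let $F$ be admissible, and let $D$ be the set of edges it destroys. Every $x\in\mathbb R^{V\setminus F}$ has an extension $\tilde x\in\mathbb R^V$ with*
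$$\sum_{e=(u,v)\in D}a_e(\tilde x_u-\tilde x_v)^2\le\delta\,\tilde x^TL_a\tilde x.$$

*Proof.* (i) Shift $x$ by a constant so that $\sum_wp_wx_w=0$. For each neighbor $w$ of $u$, we have $x_u^2\le2(x_u-x_w)^2+2x_w^2$. Multiply by $a_{(u,w)}\le p_w$ and sum over $w$. By (P2) and $f_w\ge1$,

$$a(u)x_u^2\le2x^TL_ax+2\sum_wp_wx_w^2\le4x^TL_ax.$$

Now (P1) gives $p_ux_u^2\le(32/d)x^TL_ax$. The same holds for $v$, and the claim follows from (2).

(ii) Let $c$ be the $p$-weighted mean of $x$ over $V\setminus F$, or $c=0$ if this set has no mass. Give every failed vertex the value $c$, and let $z=\tilde x-c\mathbf 1$. Then $\sum_up_uz_u=0$, and $z$ vanishes on the failed vertices. By (2), admissibility and (P2),

$$\sum_{e=(u,v)\in D}a_e(z_u-z_v)^2\le\sum_{u\notin F}f_up_uz_u^2\le\delta\,z^TL_az=\delta\,\tilde x^TL_a\tilde x.\qquad\square$$

The signs come from the following form of the Kadison–Singer theorem. Only our running time depends on its second part.

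**Theorem 2.** *(Kyng et al., 2020) For positive semi-definite matrices $A_1,\dots,A_N$ of rank at most one, there are signs $\sigma_j\in\{\pm1\}$ with*
$$\Big\|\sum_j\sigma_jA_j\Big\|\le4\Big\|\sum_jA_j^2\Big\|^{1/2}.$$
*(Ezeunala & Jiang, 2026) For rational matrices, signs satisfying this bound with $13$ in place of $4$ can be found in deterministic polynomial time.*

We can now analyze one round.

**Theorem 3.** *Suppose that $\delta\le1/2$ in Algorithm 2, and let $\eta=416/\sqrt d+2\delta$. The algorithm runs in deterministic polynomial time. Its output $H$ has at most $3m/4$ edges, and every admissible $F$ satisfies*
$$(1-\eta)L_{G-F}\preceq L_{H-F}\preceq(1+\eta)L_{G-F}.$$

*Proof.* **The decomposition.** By the choice of $\delta$, Lemma 1 applies to every call in Step 2. Each subtraction removes an edge from the support of $W'$. We therefore subtract $k\le m$ scaled pieces $a^1,\dots,a^k$, and

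$$\sum_ia^i_e\le W(e)\ \text{ for all }e\in E,\quad\text{with equality for }e\in R. \tag{5}$$

The scaling factors solve a triangular linear system, with one equation for an edge removed at each subtraction. So they have polynomial length.

At the end, $|R|>m-dn=m/2$. Step 4 deletes at least half of $R$, which proves the size bound.

**The signs.** For a tuple $X=(x^1,\dots,x^k)$ of vectors in $\mathbb R^V$ and an edge $e=(u,v)\in R$, define the quadratic forms

$$Q(X)=\sum_i(x^i)^TL_{a^i}x^i,\qquad Q_e(X)=\frac1{W(e)}\Big(\sum_ia_e^i(x^i_u-x^i_v)\Big)^2.$$

Each $Q_e$ has rank one. By (5) and the Cauchy–Schwarz inequality,

$$Q_e(X)\le\sum_ia^i_e(x^i_u-x^i_v)^2. \tag{6}$$

Summing (6) over $e$ gives the first inequality below, and Lemma 2(i) gives the second:

$$\sum_{e\in R}Q_e\preceq Q,\qquad Q_e\preceq\frac{64}dQ. \tag{7}$$

By symmetric Gaussian elimination and rescaling, we find a rational basis in which $Q$ is diagonal with entries in $\{0\}\cup[1/2,1]$. By (7), no $Q_e$ depends on the coordinates with entry zero, so we discard them. Now $I/2\preceq Q\preceq I$. The matrices $A_e$ of the forms $Q_e$ in this basis satisfy

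$$\sum_eA_e^2\preceq\frac{64}d\sum_eA_e\preceq\frac{64}dI.$$

Theorem 2 gives signs with $\|\sum_e\sigma_eA_e\|\le104/\sqrt d$. Hence

$$\Big|\sum_{e\in R}\sigma_eQ_e(X)\Big|\le\frac{208}{\sqrt d}\,Q(X)\quad\text{for all }X. \tag{8}$$

Negating all signs preserves (8), so we may assume that at least half of them are $-1$.

**The faults.** Fix an admissible $F$ with destroyed edge set $D$, and fix $x\in\mathbb R^{V\setminus F}$. Let $x^i$ be the extension of $x$ given by Lemma 2(ii) for $a^i$, and let $X=(x^1,\dots,x^k)$. Then

$$\sum_{e=(u,v)\in D}\ \sum_ia^i_e(x^i_u-x^i_v)^2\le\delta Q(X). \tag{9}$$

All the extensions agree with $x$ at both endpoints of every edge outside $D$. Thus (5) and (9) give

$$(1-\delta)Q(X)\le x^TL_{G-F}x.$$

For the same reason, $Q_e(X)=W(e)(x_u-x_v)^2$ for every $e=(u,v)\in R\setminus D$. Using (6), (8) and (9), we obtain

$$
\begin{aligned}
\big|x^T(L_{H-F}-L_{G-F})x\big|
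&=\Big|\sum_{e\in R\setminus D}\sigma_eQ_e(X)\Big|\\
&\le\Big|\sum_{e\in R}\sigma_eQ_e(X)\Big|+\sum_{e\in R\cap D}Q_e(X)\\
&\le\Big(\frac{208}{\sqrt d}+\delta\Big)Q(X)\ \le\ \eta\,x^TL_{G-F}x.\qquad\square
\end{aligned}
$$

*Proof of Theorem 1.* Algorithm 3 returns fewer than $2d^*n$ edges, which is the claimed size.

In every round, $d\ge d^*\ge16f/\epsilon$, so $16n/d\le2+\epsilon n/f$. It follows that

$$\delta\le\frac{16\epsilon}{C}\cdot\frac{d^*}d\le\frac12,$$

and Theorem 3 applies. In particular, there are $O(\log n)$ rounds.

Number the rounds backwards, starting from $j=0$. Round $j$ has $d\ge(4/3)^jd^*$, so the errors $\eta_j$ satisfy

$$\sum_j\eta_j\le\epsilon\sum_{j\ge0}\Big(\frac{416}{\sqrt C}\Big(\frac34\Big)^{j/2}+\frac{32}C\Big(\frac34\Big)^j\Big)\le\frac\epsilon2.$$

A set that is admissible for $G$ is admissible in every round, so the guarantees compose. Finally, $\prod_j(1-\eta_j)\ge1-\epsilon$ and $\prod_j(1+\eta_j)\le e^{\epsilon/2}\le1+\epsilon$. □

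### 3.2. Using the LFT Spectral Sparsifiers in Subsequent Graph Learning

Suppose that the graph at time $t$ is $G_t=G-F_t$. As in Zhu et al. (2019), we maintain $H_t=H-F_t$ by marking each vertex or edge as present or absent, at constant cost per update. Then $H_t$ is a spectral sparsifier of $G_t$ whenever $F_t$ is admissible. This holds for any number of updates, even if they are chosen with knowledge of $H$.

Individual budgets suit graphs with uneven degrees. To let every vertex lose a fraction $\alpha$ of its edges, take $f_u=1+\lfloor\alpha\deg(u)\rfloor$. The size is then $O(n/\epsilon^2+(n+\alpha m)\log n/\epsilon)$.

Two Laplacians that approximate each other have the same kernel, so their graphs have the same components. Taking $\epsilon=1/2$ gives an efficient construction with the size bound of Parter & Tzalik (2024).

**Corollary 1.** *In deterministic polynomial time, one can find a subgraph $H$ with $O(fn\log(2+n/f))$ edges such that $H-F$ and $G-F$ have the same connected components for every admissible $F$.*

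## 4. LFT Cut Sparsifiers

**Definition 3.** *A re-weighted subgraph $H$ of $G$ is an **LFT $(1\pm\epsilon)$-cut sparsifier** if, for every admissible $F$, the weight of each cut in $H-F$ is within a factor $1\pm\epsilon$ of its weight in $G-F$.*

Theorem 1 provides such sparsifiers. We now show that preserving only cuts does not allow a smaller size. Throughout this section, all budgets equal $f$.

**Theorem 4.** *Let $n\ge2$, $1\le f\le n$ and $\epsilon\in(0,1)$. There is an $n$-vertex graph all of whose LFT $(1\pm\epsilon)$-cut sparsifiers have*
$$\Omega\Big(\min\Big\{n^2,\ \frac n{\epsilon^2}+\frac{fn}\epsilon\log\Big(2+\frac{\epsilon n}f\Big)\Big\}\Big)$$
*edges, even if only edges may fail.*

*Proof.* The bound $\Omega(\min\{n^2,n/\epsilon^2\})$ holds without faults (Andoni et al., 2016). It remains to prove the bound for the other term. We use the blown-up hypercube of Parter & Tzalik (2024), with larger blocks. Let

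$$s=\min\big\{\max\{f,\lfloor f/(4\epsilon)\rfloor\},\ \lfloor n/2\rfloor\big\},\qquad r=\lfloor\log_2(n/s)\rfloor\ge1.$$

Replace each vertex of the $r$-dimensional hypercube by $s$ copies, and each edge by a complete bipartite graph with unit weights. This uses $N=s2^r\in(n/2,n]$ vertices, and we leave the others isolated. The edges $E_j$ in direction $j$ form a cut. They split into $s$ perfect matchings of the $N$ vertices.

We claim that a sparsifier $H$ keeps at least half of each $E_j$. If $s\le f$, then $E_j\setminus\{e\}$ is admissible for every $e\in E_j$, so $H$ must keep $e$.

Otherwise $f<s\le f/(4\epsilon)$. Suppose that $H$ omits at least half of $E_j$. Choose the $f$ matchings with the most omitted edges, and let $F$ be their omitted edges. Then $F$ is admissible and

$$|F|\ge\frac f{2s}|E_j|\ge2\epsilon|E_j|.$$

The cut has the same weight $w$ in $H$ and in $H-F$. The guarantees for $\emptyset$ and for $F$ give

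$$(1-\epsilon)|E_j|\le w\le(1+\epsilon)(1-2\epsilon)|E_j|,$$

which is impossible.

Thus $H$ has at least $nsr/8$ edges. If $s=\lfloor n/2\rfloor$, this is $\Omega(n^2)$. Otherwise $f/(8\epsilon)\le s\le f/\epsilon$, and $r=\Omega(\log(2+\epsilon n/f))$. □

Vertex faults need a different graph. In the next construction each edge changes two coordinates, and these two coordinates determine the labels of both endpoints.

**Theorem 5.** *Let $n\ge8$ and $3\le f\le n$. There is an unweighted $n$-vertex graph $G$ with $\Omega(fn\log(2+n/f))$ edges in which every edge is a bridge of $G-F$ for some admissible $F\subseteq V$. Hence every connectivity certificate or cut sparsifier that tolerates admissible vertex faults contains all edges of $G$.*

*Proof.* Let $s=\min\{\lfloor f/3\rfloor,\lfloor n/8\rfloor\}=\Theta(f)$. Let $r$ be the largest odd integer with $N:=2rs4^r\le n$. Then $N=\Omega(n)$ and $r=\Omega(\log(2+n/f))$.

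We first define a bipartite graph. Each side consists of the triples $(g,\mu,\nu)$, where $g\in\mathbb Z_r$ is the *label* and $\mu,\nu$ are bit strings indexed by $\mathbb Z_r$. For every $h\in\mathbb Z_r$, join the left vertex $(g,\mu,\nu)$ to the right vertex with label $h$ obtained by flipping the bits $\mu_{g+h}$ and $\nu_{g-h}$. At each vertex, every bit is flipped by exactly one edge, and every label appears on exactly one neighbor.

Form $G$ by replacing each vertex with $s$ copies and each edge with a complete bipartite graph, and adding $n-N$ isolated vertices. It has $Nrs/2$ edges, as required.

Fix an edge $(u,v)$ whose left endpoint $u$ has label $g$ and whose right endpoint $v$ has label $h$. Define the *class* of a vertex to be its pair of bits $(\mu_{g+h},\nu_{g-h})$. The classes of $u$ and $v$ differ in both bits. Let $F$ consist of

1. all vertices in the other two classes, and
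2. all left vertices with label $g$ except $u$, and all right vertices with label $h$ except $v$.

A surviving vertex has at most $2s$ neighbors of the first kind, because an edge to such a neighbor flips one of the two bits. It has at most $s$ neighbors of the second kind. Since $3s\le f$, the set $F$ is admissible.

An edge between the two surviving classes flips both bits. Its labels $g',h'$ therefore satisfy $g'+h'=g+h$ and $g'-h'=g-h$. Since $r$ is odd, $g'=g$ and $h'=h$. The only such edge that survives is $(u,v)$, so it is a bridge of $G-F$. □

**Remark.** The cost of faults must depend on $\epsilon$ even when $|F|\le f$. Let $G=K_n$ and $f\ge2\epsilon n$, and suppose that a sparsifier omits $f$ edges at a vertex $u$. Fail these edges, or their other endpoints. The weighted degree of $u$ in the sparsifier does not change. It must be at least $(1-\epsilon)(n-1)$ and at most $(1+\epsilon)(n-1-f)$, which is impossible. So $\epsilon=n^{-1/3}$ and $f=\lceil2n^{2/3}\rceil$ force $\Omega(n^2)$ edges. For these values, the bound of Zhu et al. (2019) with $\rho=n$ would be $O(n^{5/3}\log^5n)$.

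## 5. Stability Bounds for Subsequent Tasks

Any guarantee that holds for all spectral sparsifiers of a static graph now holds at all admissible time points together. As an example, we give a standard perturbation bound for (1), of the kind proved by Sadhanala et al. (2016).

**Laplacian-Regularized Estimation.** Suppose that $F_t$ is admissible. Let $L=L_{G_t}$ and $\tilde L=L_{H_t}$, and let $\hat\beta$ and $\tilde\beta$ be the corresponding solutions of (1). Their difference $z=\tilde\beta-\hat\beta$ satisfies $(I+\lambda\tilde L)z=\lambda(L-\tilde L)\hat\beta$. Taking the inner product with $z$ gives

$$\|z\|^2+\lambda(1-\epsilon)z^TLz\le\lambda\epsilon\sqrt{z^TLz}\,\sqrt{\hat\beta^TL\hat\beta}.$$

Maximizing over the value of $z^TLz$, we obtain, for every $y$ and every $\lambda\ge0$,

$$\|\tilde\beta-\hat\beta\|^2\le\frac{\lambda\epsilon^2}{4(1-\epsilon)}\,\hat\beta^TL_{G_t}\hat\beta.$$

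## 6. Conclusion and Future Work

We determined the optimal size of spectral and cut sparsifiers that tolerate $f$ lost edges at every surviving vertex, and gave a deterministic polynomial-time construction. We also closed the gap for connectivity certificates under vertex faults when $f\ge3$.

Two questions remain. When only vertices fail, our bounds match for constant $\epsilon$, but the best dependence on $\epsilon$ is open. Our construction also has large constants and has not been tested experimentally. A nearly linear-time algorithm with the same size bound would make it more useful for large learning problems.
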